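\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Accelerated Dual Averaging for Decentralized Optimization with Private Constraints at Additive Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study decentralized convex optimization in which each of $n$ agents owns a smooth objective and a smooth constraint, both unknown to the others. Existing methods for general smooth constraints either converge at the rate $\bO(1/T)$ in $T$ rounds, or accelerate by paying a factor $n$ in communication. We show that the cost of the constraints can be made additive. A deterministic dual averaging method reaches accuracy $\epsilon$ in $\bO\big(n\log n+\sqrt{LR^2\log n/\epsilon}\big)$ iterations, where $L$ is the smoothness constant in an exact penalty formulation and $R$ bounds the distance to a solution. On average, an iteration sends $\bO(1)$ vectors and $\bO(n)$ scalars over a link of a fixed network. If the diameter is $\Delta$, the error after a burn-in is therefore $\bO(LR^2\Delta^2\log n/T^2)$, within a factor $\log n$ of the optimal rate without constraints. For a $\mu$-strongly convex objective, $\bO\big((n\log n+\sqrt{L\log n/\mu})\log(1/\epsilon)\big)$ iterations suffice. Neither bound involves the conditioning of the constraint Jacobian. The method also runs on directed and time-varying networks. Each agent publishes the multiplier-weighted average of its constraint gradients, and does so only when its accumulated multiplier doubles. Finally, we prove that both terms in the convex bound are necessary, up to a factor $\log n$, for deterministic protocols that exchange vectors and arbitrarily many inner products.
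\end{abstract}

\section{Introduction}

Let $n\ge2$ agents be joined by a communication network. Agent $i$ knows a smooth convex objective $f_i$ and a smooth convex constraint function $g_i$, and every agent knows a simple convex set $\X\subseteq\R^m$. Their task is to solve
\begin{equation}\label{P}
\min_{x\in\X}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\}\quad\text{subject to}\quad g_i(x)\le0,\quad i=1,\dots,n.
\end{equation}
A safety limit, a budget, or a cap on the loss over local data are typical examples of $g_i$. We call these constraints \emph{private}, meaning that only the owner can evaluate them. Communication is measured by the number $T$ of rounds and by the number of vectors of $\R^m$ that a link has to carry. In this section $L$ is the smoothness constant, $R$ is the distance to a solution, $\mu$ is the modulus of strong convexity of $f$, and the size of the Lagrange multipliers is suppressed.

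{\bf When all constraints are shared}, i.e., $g_i\equiv0$, the problem is well understood. Duchi, Agarwal and Wainwright \cite{duchi} decentralized Nesterov's dual averaging \cite{nesterovDA} and obtained the rate $\bO(1/\sqrt T)$ up to a logarithm. Liu, Shi, Li and Du \cite{liu} asked how much smoothness can improve this. They reached $\bO(1/T)$ by dynamic average consensus, and their accelerated method ADDA has error $\bO(1/T^2+1/(T(1-\beta)^2))$, where $\beta$ is the second singular value of the mixing matrix. The full rate $\bO(1/T^2)$ can be obtained by aggregating over a spanning tree or by using several consensus steps per gradient \cite{scaman,lanouyang}. Lower bounds in terms of the network go back to \cite{arjevani,scaman}.

{\bf When constraints are private}, the known guarantees are much weaker. Convergence was studied in \cite{nedic}. Decentralized primal-dual methods attain $\bO(1/T)$ for convex objectives \cite{aybat,abolfazli,xuaybat} and $\bO(1/T^2)$ for strongly convex ones \cite{hamedani}. For affine constraints, accelerated rates are available at the price of factors that depend on the condition numbers of the constraint matrices \cite{yarmoshik}.

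One can also run a centralized method over a spanning tree. Nesterov's minimax method \cite[Sec.~2.3]{nesterovbook} and the methods of Lan and Zhang \cite{lanzhang,zhanglan} need only $\bO(\sqrt{LR^2/\epsilon})$ iterations. However, every iteration solves a subproblem built from all $n$ constraint gradients, and these have to be moved through the network. The sliding variant in \cite{zhanglan} uses only products with the Jacobian, but needs $\bO(1/\epsilon)$ of them. Xu \cite{xu} applies a cutting-plane method to the multipliers, which again multiplies the accelerated complexity by $n$. For affine functions with gradients of norm at most $G$, the matrix game algorithm of Karmarkar, O'Carroll and Sidford \cite{kos} uses $\widetilde\bO((GR/\epsilon)^{2/3})$ products. The lower bounds that rule out the rate $\bO(1/T^2)$ \cite{ouyang,kornowski} use instances whose number of constraints grows with $T$. They leave open what happens on a given network once $T$ is large.

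Thus, for general smooth constraints, acceleration has so far cost as much as collecting the whole Jacobian at every step. If the constraints were affine, collecting it once would be enough. Nonlinear constraints have gradients that change along the entire trajectory. \emph{Can the agents keep the accelerated rate while transmitting each constraint gradient only a few times in the whole run?} We show that they can. Our contributions are as follows; see also Table~\ref{tab}.
\begin{itemize}
\item We give an accelerated dual averaging method that solves \eqref{P} in $\bO(n\log n+\sqrt{LR^2\log n/\epsilon})$ iterations. An iteration computes two network-wide sums and shares three scalars per agent. Over $N$ iterations, an agent broadcasts a vector of its own only $\bO(\log N)$ times. The iteration bound holds in any norm, and it also covers minimax and distributionally robust objectives.
\item For strongly convex objectives, restarting gives an accelerated linear rate in which $n$ is again added to $\sqrt{L/\mu}$. No linear independence of constraint gradients, strict complementarity or error bound is assumed.
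\item We prove that a broad class of deterministic protocols needs $\Omega(n+\sqrt{LR^2/\epsilon})$ vectors on some link and $\Omega(\Delta\sqrt{LR^2/\epsilon})$ rounds, where $\Delta$ is the diameter. The method matches the first bound up to $\log n$. It matches the second up to $\sqrt{\log n}$ for all small $\epsilon$.
\end{itemize}

\begin{table}[t]
\centering
\caption{Vectors per link needed for accuracy $\epsilon$ in \eqref{P} on a fixed network, up to logarithmic factors. The first row shows only the dependence on $\epsilon$.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
Method & Convex $f$ & Strongly convex $f$\\
\hline
Primal-dual and sliding \cite{aybat,hamedani,xuaybat,zhanglan} & $1/\epsilon$ & $1/\sqrt\epsilon$\\
Full Jacobian at every step \cite{zhanglan} & $n\sqrt{LR^2/\epsilon}$ & $n\sqrt{L/\mu}$\\
Cutting planes on the multipliers \cite{xu} & $n\sqrt{LR^2/\epsilon}$ & $n\sqrt{L/\mu}$\\
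This paper & $n+\sqrt{LR^2/\epsilon}$ & $n+\sqrt{L/\mu}$\\
Lower bound (Theorem~\ref{thm:lower}) & $n+\sqrt{LR^2/\epsilon}$ & --\\
\hline
\end{tabular}
\end{table}

\emph{Notation}: $\|\cdot\|$ is a norm on $\R^m$ and $\|\cdot\|_*$ is its dual. A function is $L$-smooth if its gradient is $L$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$. We write $g=(g_1,\dots,g_n)$ and $\nu=1+\ln n$.

\section{Preliminaries}

\subsection{Basic Setup}

We work with the more general problem
\begin{equation}\label{F}
\min_{x\in\X}\Big\{F(x):=f(x)+\max_{\lambda\in\Lambda}\ip{\lambda}{g(x)}\Big\}.
\end{equation}
Here $\X$ is closed and convex. The set $\Lambda$ is a known closed convex subset of $\Lambda_0:=\{\lambda\in\R^n:\lambda\ge0,\ \sum_i\lambda_i\le1\}$ that contains a vector with positive entries. With $\Lambda=\Lambda_0$ and rescaled $g_i$, \eqref{F} is an exact penalty form of \eqref{P}; see Corollary~\ref{cor:constr}. Subsets of the probability simplex give minimax and risk-averse objectives \cite{lanzhang}.

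\begin{assumption}\label{as:f}
The functions $f_i$ and $g_i$ are convex and $L$-smooth on $\R^m$, where $L>0$. Problem \eqref{F} has a minimizer $x^*$, with value $F^*$.
\end{assumption}

We will use the standard consequence \cite[Thm.~2.1.5]{nesterovbook}
\begin{equation}\label{coco}
g_i(u)+\ip{\nabla g_i(u)}{x-u}\le g_i(x)-\frac1{2L}\|\nabla g_i(u)-\nabla g_i(x)\|_*^2,\qquad u,x\in\R^m.
\end{equation}
An agent with several constraints can simulate one agent for each of them.

\subsection{Communication Network}

In one round, an agent may send one vector of $\R^m$ and $\bO(n)$ scalars over each outgoing link. If $n\le m$, this is $\bO(m)$ numbers.

\begin{assumption}\label{as:net}
One of the following holds.
\begin{itemize}
\item[i)] The network is a fixed strongly connected directed graph of diameter $\Delta$. Shortest-path trees into and out of one agent are available.
\item[ii)] The network may change in every round. In each round the agents have a doubly stochastic matrix $P$ whose second singular value is at most a known $\beta<1$. For $i\ne j$, $p_{ij}>0$ only if $j$ can send to $i$ in that round.
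\end{itemize}
\end{assumption}

The algorithm uses the network through three operations. In a \emph{share}, $\bO(1)$ scalars of every agent become known to all. In a \emph{broadcast}, one vector of one agent becomes known to all. In a \emph{$\delta$-sum}, every agent contributes a vector, and all agents obtain one and the same vector within $\|\cdot\|_*$-distance $\delta$ of the total.

\begin{lemma}\label{lem:net}
Under Assumption~\ref{as:net}(i), each operation takes at most $2\Delta$ rounds and two messages per link, and sums are exact. Under Assumption~\ref{as:net}(ii), a share or a broadcast takes $\bO(\nu/(1-\beta))$ rounds. For the Euclidean norm, a $\delta$-sum of vectors of norm at most $B$ then takes $\bO(\log(nm(2+B/\delta))/(1-\beta))$ rounds.
\end{lemma}

This is routine, and a proof is included in Appendix~\ref{app:cor}.

\subsection{Centralized Dual Averaging}

Let $d$ be continuous and $1$-strongly convex on $\X$, with minimizer $x^{(0)}$ and $d(x^{(0)})=0$. The agents know a number $R>0$ with
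\begin{equation}\label{radius}
d(x^*)\le R^2,\qquad\text{so that}\qquad \|x^*-x^{(0)}\|^2\le2R^2 .
\end{equation}
Put $d^*(z)=\max_{x\in\X}\{\ip zx-d(x)\}$. The maximizer is $\nabla d^*(z)$, and this map is $1$-Lipschitz.

For the multipliers we use the entropy. Let $h(\lambda)$ be $\sum_i(\lambda_i\ln\lambda_i-\lambda_i)$ minus its minimum over $\Lambda$. The sum lies in $[-\nu,0]$ on $\Lambda_0$, so $0\le h\le\nu$ on $\Lambda$. With $\sigma=R^2/\nu$, define
\begin{equation}\label{Phi}
\Phi(S)=\max_{\lambda\in\Lambda}\{\ip{\lambda}{S}-\sigma h(\lambda)\},\qquad\text{so that}\qquad \Phi(0)=0,\quad \max_{\lambda\in\Lambda}\ip\lambda S\le\Phi(S)+R^2 .
\end{equation}
The function $\Phi$ is convex and continuously differentiable, and $\nabla\Phi(S)$ is the unique maximizer. Its entries are positive, because the entropy has infinite slope at zero and $\Lambda$ contains a positive vector. The Bregman divergence of $h$ is $\KL(\lambda,\omega)=\sum_i(\lambda_i\ln(\lambda_i/\omega_i)-\lambda_i+\omega_i)$.

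{\bf Accelerated dual averaging.} For minimizing $f$ alone, the method of \cite{cohen}, on which ADDA is built, keeps a weighted sum $z$ of gradients and a weighted average $v$ of the points $w=\nabla d^*(-z)$. It evaluates the next gradient at a point $u$ between $v$ and $w$, and lets the weights grow linearly. We keep these three sequences. We add a fourth one, the weighted sum $S$ of linearized constraint values, from which $\nabla\Phi$ produces the multipliers.

\section{Algorithm and Convergence Results}

\subsection{Dual Averaging with Public Gradient Models}

All agents keep identical copies of $z,S,v$ and of $n$ vectors $M_1,\dots,M_n$. The \emph{model} $M_i$ is a public substitute for the gradient of $g_i$. For a run of $N$ iterations, set
\begin{equation}\label{params}
\kappa=\frac1{40},\qquad \rho=\frac{10R}{\sqrt N},\qquad a=\frac{1}{3\cdot10^6\,\nu L},\qquad \delta=\frac{LR}{N^3}.
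\end{equation}
Iteration $t$ has four steps.

\emph{Step 1: linearization.} Let $k$ be the number of earlier iterations that were \emph{full}, as defined in Step 2, and put $a_t=a(k+1)$. Compute
\begin{equation}\label{step1}
w^{(t)}=\nabla d^*(-z^{(t-1)}),\qquad \omega^{(t)}=\nabla\Phi(S^{(t-1)}),\qquad u^{(t)}=\frac{A_{t-1}v^{(t-1)}+a_tw^{(t)}}{A_{t-1}+a_t}.
\end{equation}
Agent $i$ forms its gradient, its linearized constraint and the error of its model:
\begin{equation}\label{local}
J_i^{(t)}=\nabla g_i(u^{(t)}),\qquad \ell_i^{(t)}(x)=g_i(u^{(t)})+\ip{J_i^{(t)}}{x-u^{(t)}},\qquad e_i^{(t)}=\|J_i^{(t)}-M_i\|_* .
\end{equation}
The scalars $\ell_i^{(t)}(w^{(t)})$ and $e_i^{(t)}$ are shared. A $\delta$-sum then gives
\begin{equation}\label{qhat}
\hat q^{(t)}\approx\nabla f(u^{(t)})+\sum_{i\in I_t}\omega_i^{(t)}\big(J_i^{(t)}-M_i\big),\qquad I_t=\{i:a_t\rho\,e_i^{(t)}\le\kappa\sigma\}.
\end{equation}

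\emph{Step 2: an implicit step on the models.} For $\theta\in[0,a_t]$, define
\begin{align}
y_i(x,\theta)&=\theta\ell_i^{(t)}(w^{(t)})+\theta\ip{M_i}{x-w^{(t)}}+\big(\theta\rho e_i^{(t)}\big)^2/\sigma,\label{ydef}\\
x(\theta)&=\argmin_{x\in\X}\Big\{d(x)+\ip{z^{(t-1)}+\theta\hat q^{(t)}}{x}+\Phi\big(S^{(t-1)}+y(x,\theta)\big)\Big\},\label{sub}\\
\lambda(\theta)&=\nabla\Phi\big(S^{(t-1)}+y(x(\theta),\theta)\big).\label{lam}
\end{align}
The last term in \eqref{ydef} is a safety margin for an inaccurate model. The \emph{movement} and the \emph{weighted model error} of the step are
\begin{equation*}
s(\theta)=\|x(\theta)-w^{(t)}\|^2+\sigma\KL(\lambda(\theta),\omega^{(t)}),\qquad r(\theta)=\theta\sum_{i=1}^n\lambda_i(\theta)\big(e_i^{(t)}\big)^2 .
\end{equation*}
Let
\begin{equation}\label{chi}
\chi(\theta)=\max\Big\{\frac{s(\theta)}{\rho^2},\ \frac{a_t\,r(\theta)}{\kappa^2\sigma}\Big\}.
\end{equation}
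If $\chi(a_t)\le1$, take $\theta_t=a_t$ and call the iteration full. Otherwise take $\theta_t\in(0,a_t)$ with $1/2\le\chi(\theta_t)\le1$, all agents using the same rule. Write $x^{(t)},\lambda^{(t)},s_t,r_t$ for the values at $\theta_t$.

\emph{Step 3: dual averaging with the true gradients.} The scalars $\ell_i^{(t)}(x^{(t)})$ are shared, and a $\delta$-sum gives $q^{(t)}\approx\nabla f(u^{(t)})+\sum_i\lambda_i^{(t)}J_i^{(t)}$. Then
\begin{equation}\label{update}
\begin{aligned}
z^{(t)}&=z^{(t-1)}+\theta_tq^{(t)},&\qquad S_i^{(t)}&=S_i^{(t-1)}+\theta_t\ell_i^{(t)}(x^{(t)}),\\
A_t&=A_{t-1}+\theta_t,& v^{(t)}&=\big(A_{t-1}v^{(t-1)}+\theta_tx^{(t)}\big)/A_t .
\end{aligned}
\end{equation}

\emph{Step 4: model update.} Agent $i$ accumulates
\begin{equation}\label{accum}
C_i\leftarrow C_i+\theta_t\lambda_i^{(t)},\qquad H_i\leftarrow H_i+\theta_t\lambda_i^{(t)}J_i^{(t)} .
\end{equation}
If $C_i$ has at least doubled since its last broadcast, it broadcasts the new model $M_i=H_i/C_i$. Every agent can track the numbers $C_i$, so all of them know who is to broadcast.

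\begin{algorithm}[t]
\caption{Accelerated Dual Averaging with Public Gradient Models}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $N$, $L$, $R$, and a prox-function $d$ satisfying \eqref{radius}
\STATE {\bfseries Initialize:} $A_0=0$, $v^{(0)}=x^{(0)}$, $z^{(0)}=0$, $S^{(0)}=0$; each agent $i$ broadcasts $M_i=\nabla g_i(x^{(0)})$ and sets $C_i=\bar C_i=1/(nL)$, $H_i=C_iM_i$
\FOR{$t=1,\dots,N$, at every agent $i$}
\STATE compute \eqref{step1} and \eqref{local}, share two scalars, and obtain $\hat q^{(t)}$ in \eqref{qhat}
\STATE find $\theta_t$, $x^{(t)}$ and $\lambda^{(t)}$ from \eqref{ydef}--\eqref{chi}, without communication
\STATE share $\ell_i^{(t)}(x^{(t)})$, obtain $q^{(t)}$, and apply \eqref{update} and \eqref{accum}
\STATE if $C_i\ge2\bar C_i$, set $\bar C_i=C_i$ and broadcast $M_i=H_i/C_i$
\ENDFOR
\STATE {\bfseries Output:} $v^{(N)}$
\end{algorithmic}
\end{algorithm}

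Algorithm~\ref{alg} collects these steps. Three comments on it follow.

\textbf{i) The local subproblem.} Problem \eqref{sub} minimizes $d+\psi_\theta$, where $\psi_\theta$ is a known smooth convex function. Strong convexity gives
$\|x(\theta')-x(\theta)\|\le\|\nabla\psi_{\theta'}(x(\theta))-\nabla\psi_\theta(x(\theta))\|_*$, so $\chi$ is continuous. Since $\chi(0)=0$, a valid $\theta_t$ exists, and bisection finds one in finitely many trials. We assume that \eqref{sub} is solved exactly. This involves no evaluation of $f_i$ or $g_i$, but it is more expensive than one prox-mapping, and it requires storing the $n$ models.

\textbf{ii) Why a few broadcasts suffice.} By \eqref{coco}, if $J_i^{(t)}$ is far from $\nabla g_i(x^*)$, then $\ell_i^{(t)}(x^*)$ lies well below $g_i(x^*)$. Dual averaging gains this gap in proportion to $\theta_t\lambda_i^{(t)}$, and the total gain is bounded (Lemma~\ref{lem:budget}). A constraint gradient may therefore move freely while its multiplier is negligible, but under the weights $\theta_t\lambda_i^{(t)}$ it concentrates around the single vector $\nabla g_i(x^*)$. The model $M_i$ estimates that vector. It does not track the current gradient, as the consensus protocols in \cite{liu} do.

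\textbf{iii) Origin of the ingredients.} Taking a step with a predicted increment and then recording the true one is the optimistic form of dual averaging \cite{rakhlin}. Second-order corrections like the margin in \eqref{ydef} appear in \cite{steinhardt}. An explicit model of a matrix, entropic local norms, and steps limited by their movement are used for bilinear games in \cite{kos}, where the matrix is fixed and is learned by rank-one updates. Shortening an accelerated step after the query point is fixed is in the spirit of the momentum damping of \cite{carmon}. Charging gradient errors to \eqref{coco} is familiar from variance reduction \cite{svrg}, and event-triggered gradient transmission from \cite{lag}. What is new here is the multiplier-weighted model, together with the proof that \eqref{coco} pays for its error.

\subsection{Convergence Results}

\begin{theorem}\label{thm:main}
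Let Assumption~\ref{as:f} and \eqref{radius} hold, and let $N\ge64n\nu$. Then Algorithm~\ref{alg} makes $2N$ shares, $2N$ sums and at most $N/2$ broadcasts, and its output satisfies
\begin{equation}\label{rate}
F(v^{(N)})-F^*\le\frac{96R^2}{aN^2}=\bO\Big(\frac{\nu LR^2}{N^2}\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The next three corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:comm}
In the setting of Theorem~\ref{thm:main}, all agents obtain the same $v\in\X$ with $F(v)-F^*\le\epsilon$ after
\begin{equation}\label{Neps}
N=\bO\Big(n\nu+\sqrt{\nu LR^2/\epsilon}\Big)
\end{equation}
iterations. Under Assumption~\ref{as:net}(i), this takes $\bO(\Delta N)$ rounds and $\bO(N)$ messages per link. Under Assumption~\ref{as:net}(ii) and for the Euclidean norm, it takes
$\bO\big(\frac{N}{1-\beta}\log(mN(2+\frac{G_0}{LR}))\big)$ rounds, where $G_0$ bounds the norms of all $\nabla f_i(x^{(0)})$ and $\nabla g_i(x^{(0)})$.
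\end{corollary}

\begin{corollary}\label{cor:strong}
Suppose in addition that the norm is Euclidean, $d(x)=\|x-x^{(0)}\|^2/2$, and $f$ is $\mu$-strongly convex. For $\epsilon\le\mu R^2/2$, restarting Algorithm~\ref{alg} yields $F(v)-F^*\le\epsilon$ after
\begin{equation}\label{Nstrong}
\bO\Big(\big(n\nu+\sqrt{\nu L/\mu}\big)\log\frac{\mu R^2}{\epsilon}\Big)
\end{equation}
iterations in total.
\end{corollary}

\begin{corollary}\label{cor:constr}
Let the $f_i$ and $g_i$ be convex and $L$-smooth on $\R^m$. Let $x^*$ solve \eqref{P} and satisfy \eqref{radius}. Suppose that $\lambda^*\ge0$ is a Lagrange multiplier, i.e., $f(x)+\ip{\lambda^*}{g(x)}\ge f(x^*)$ on $\X$, and that the agents know some $\Gamma\ge1+2\|\lambda^*\|_1$. Then they can find $v\in\X$ with
\begin{equation*}
|f(v)-f(x^*)|\le\epsilon\qquad\text{and}\qquad\max_ig_i(v)\le\epsilon
\end{equation*}
within the bounds of Corollary~\ref{cor:comm}, with $\Gamma L$ and $\Gamma G_0$ in place of $L$ and $G_0$. Under the additional hypotheses of Corollary~\ref{cor:strong}, the bound \eqref{Nstrong} holds with $\Gamma L$ in place of $L$.
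\end{corollary}

\subsection{Lower Bound}

In the usual span model \cite{arjevani,scaman}, a message makes the whole span of the sender's vectors available, and so it cannot express a limit on the number of vectors. We use the following model, with the Euclidean norm and $\X=\R^m$.

\begin{definition}\label{def:protocol}
In a \emph{vector-exchange protocol}, each agent stores scalars and vectors, starting from the zero vector. Between rounds it may perform any finite number of the following operations: store the value and gradient of one of its functions at a stored vector; store the inner product of two stored vectors; store a linear combination of stored vectors. Messages consist of stored vectors and any number of stored scalars. All choices are deterministic functions of the stored scalars. The output is a stored vector of a designated agent.
\end{definition}

Under Assumption~\ref{as:net}(i) and with $d=\|\cdot\|^2/2$, Algorithm~\ref{alg} is such a protocol. Indeed, $x(\theta)$ is a linear combination of $z^{(t-1)}$, $\hat q^{(t)}$ and the $M_i$, with coefficients determined by their inner products and by the shared scalars.

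For $3\le\Delta\le n/2$, let $\mathcal G_{n,\Delta}$ be an undirected path with $\Delta-2$ edges, with the remaining agents attached as leaves, as evenly as possible, to its two ends. Its diameter is $\Delta$, and each end has at least $n/4$ leaves. Fix one edge of the path and call it the \emph{bridge}.

\begin{theorem}\label{thm:lower}
Consider a vector-exchange protocol on $\mathcal G_{n,\Delta}$ that always stops within $T$ rounds and sends at most $Q$ vectors over the bridge. Let $m\ge n+Q+2$. Each of the following holds for the output $\hat x$ on some instance of \eqref{P} that has $f_i\equiv0$ and a feasible point of norm $R$.
\begin{itemize}
\item[i)] The $g_i$ are convex and $L$-smooth, and $\displaystyle\max_ig_i(\hat x)\ge\frac{LR^2}{8(\min\{T/\Delta,Q\}+2)^2}$.
\item[ii)] Provided $Q+1\le n/16$, and for any given $G>0$: the $g_i$ are affine with gradients of norm at most $G$, and $\max_ig_i(\hat x)\ge GR/n^{3/2}$.
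\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part (i) is the chain argument of \cite{arjevani,scaman}. Part (ii) adapts the resisting oracles of \cite{nemirovsky,kornowski} to a network in which each agent knows its own constraint completely.

\textbf{Optimality of the method.} These instances satisfy the hypotheses of Corollary~\ref{cor:constr} with $\lambda^*=0$ and $\Gamma=1$, whatever $G$ is. Hence, for $\epsilon\le LR^2/100$, a protocol that guarantees accuracy $\epsilon$ on this class needs
\begin{equation*}
Q=\Omega\big(n+\sqrt{LR^2/\epsilon}\big)\qquad\text{and}\qquad T=\Omega\big(\Delta\sqrt{LR^2/\epsilon}\big).
\end{equation*}
Algorithm~\ref{alg} matches the first bound up to a factor $\bO(\log n)$. It matches the second up to $\bO(\sqrt{\log n})$ once $\epsilon\le LR^2/(n^2\nu)$. For larger $\epsilon$ a gap remains in the number of rounds: the burn-in lasts $\bO(\Delta n\log n)$ rounds, while $T\ge Q/2$ forces only $\Omega(n)$. Moreover, if a gradient bound $G$ is imposed and $\epsilon$ is much larger than $GR/n^{3/2}$, the term $n$ can be avoided for affine functions \cite{kos}.

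\section{Conclusion}

Private smooth constraints do not prevent acceleration in decentralized optimization. Up to logarithmic factors, they add $n$ vectors per link to the cost of the unconstrained problem, and no vector-exchange protocol can avoid this term in the worst case. The reason is that a constraint gradient only has to be known while its multiplier is significant, and on average it is then close to its value at the optimum.

These are complexity results. We have not optimized the constants in \eqref{params} or tested the method numerically. It remains open whether the burn-in can be shortened on networks of large diameter, and whether the lower bound extends to randomized protocols with access to coordinates in dimension $m=\Theta(n)$. It would also be useful to dispense with sharing scalars from all agents in every iteration.

\appendices

\section{Roadmap for the Proofs}

Lemma~\ref{lem:conj} collects facts about $d^*$ and $\Phi$. Lemma~\ref{lem:avg} shows that shortened steps are compatible with acceleration. Lemmas~\ref{lem:dual} and~\ref{lem:primal} bound the effect of using the models in one iteration. Together they give Lemma~\ref{lem:budget}, which controls the objective error, the total movement, and the weighted distance of the gradients from their values at $x^*$. Lemma~\ref{lem:model} turns the last of these into a bound on the model errors. Theorem~\ref{thm:main} follows by counting the iterations that are not full. The proof of Theorem~\ref{thm:lower} is independent of the rest.

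\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Preliminaries}

Let $\ell_0^{(t)}$ be the linearization of $f$ at $u^{(t)}$. Put
\begin{equation*}
\mathcal L_t=\ell_0^{(t)}+\sum_{i=1}^n\lambda_i^{(t)}\ell_i^{(t)},\qquad J_i^*=\nabla g_i(x^*),\qquad E=\sum_{t=1}^N\sum_{i=1}^n\theta_t\lambda_i^{(t)}\|J_i^{(t)}-J_i^*\|_*^2 .
\end{equation*}
We have $0<\theta_t\le a_t\le aN$. The rule for $\theta_t$ ensures that in every iteration
\begin{equation}\label{caps}
\|x^{(t)}-w^{(t)}\|\le\rho,\qquad\KL(\lambda^{(t)},\omega^{(t)})\le\rho^2/\sigma,\qquad\theta_tr_t\le a_tr_t\le\kappa^2\sigma .
\end{equation}
Since $aL\le1/480$ and $\kappa^2\rho=R/(160\sqrt N)$, we also have
\begin{equation}\label{deltacap}
3Na_t\delta\le3aLR/N\le\kappa^2\rho .
\end{equation}

\begin{lemma}\label{lem:conj}
The following inequalities hold.
\begin{itemize}
\item[i)] If $w=\nabla d^*(-z)$ and $x=\nabla d^*(-z-p)$, then for every $p'$,
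\begin{equation*}
d^*(-z-p')\le d^*(-z)-\ip{p'}{x}-\tfrac12\|x-w\|^2+\tfrac12\|p'-p\|_*^2 .
\end{equation*}
\item[ii)] If $\omega=\nabla\Phi(S)$ and $\lambda=\nabla\Phi(S+y)$, then for every $y'$,
\begin{equation*}
\Phi(S+y')\le\Phi(S)+\ip\lambda y-\sigma\KL(\lambda,\omega)+\sigma\sum_i\lambda_i\Big(\exp\frac{y_i'-y_i}{\sigma}-1\Big).
\end{equation*}
\item[iii)] For positive vectors, $\KL(\lambda,\omega)\ge\sum_i(\sqrt{\lambda_i}-\sqrt{\omega_i})^2$.
\end{itemize}
\end{lemma}
\begin{proof}
i) Strong convexity gives, for all $\xi$ and all $x'\in\X$,
\begin{equation*}
\ip{\xi}{x'}-d(x')\le d^*(\xi)-\tfrac12\|x'-\nabla d^*(\xi)\|^2 .
\end{equation*}
With $\xi=-z$ and $x'=x$, this yields $d^*(-z-p)\le d^*(-z)-\ip px-\frac12\|x-w\|^2$. With $\xi=-z-p$, subtracting $\ip{p'-p}{x'}$ and maximizing over $x'$ yields $d^*(-z-p')\le d^*(-z-p)-\ip{p'-p}{x}+\frac12\|p'-p\|_*^2$. Add the two inequalities.

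ii) The optimality condition in \eqref{Phi} gives, for all $\xi$ and all $\lambda'\in\Lambda$,
\begin{equation*}
\ip{\lambda'}{\xi}-\sigma h(\lambda')\le\Phi(\xi)-\sigma\KL(\lambda',\nabla\Phi(\xi)).
\end{equation*}
With $\xi=S$ and $\lambda'=\lambda$, this yields $\Phi(S+y)\le\Phi(S)+\ip\lambda y-\sigma\KL(\lambda,\omega)$. With $\xi=S+y$, it yields
\begin{equation*}
\Phi(S+y')\le\Phi(S+y)+\max_{\lambda'\ge0}\{\ip{\lambda'}{y'-y}-\sigma\KL(\lambda',\lambda)\}.
\end{equation*}
The maximum is attained at $\lambda_i'=\lambda_i\exp((y_i'-y_i)/\sigma)$, and it equals the last term in the claim.

iii) Use $\lambda_i\ln(\lambda_i/\omega_i)=-2\lambda_i\ln\sqrt{\omega_i/\lambda_i}\ge2\lambda_i-2\sqrt{\lambda_i\omega_i}$.
\end{proof}

\begin{lemma}\label{lem:avg}
The output satisfies
\begin{equation*}
A_NF(v^{(N)})\le\sum_{t=1}^N\theta_t\ell_0^{(t)}(x^{(t)})+\Phi(S^{(N)})+R^2+\frac14\sum_{t=1}^Ns_t .
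\end{equation*}
\end{lemma}
\begin{proof}
Fix $\lambda\in\Lambda$ and let $\phi=f+\ip\lambda g$, which is convex and $2L$-smooth. Let $\phi_t=\ell_0^{(t)}+\sum_i\lambda_i\ell_i^{(t)}$ be its linearization at $u^{(t)}$. If $k$ full iterations precede iteration $t$, then $A_{t-1}\ge ak(k+1)/2$. Hence $a_t^2/(A_{t-1}+a_t)\le2a$.

Let $v'=(A_{t-1}v^{(t-1)}+a_tx^{(t)})/(A_{t-1}+a_t)$. Then $v'-u^{(t)}=a_t(x^{(t)}-w^{(t)})/(A_{t-1}+a_t)$. Smoothness and $\phi_t\le\phi$ give
\begin{align*}
(A_{t-1}+a_t)\phi(v')&\le A_{t-1}\phi_t(v^{(t-1)})+a_t\phi_t(x^{(t)})+\frac{La_t^2}{A_{t-1}+a_t}\|x^{(t)}-w^{(t)}\|^2\\
&\le A_{t-1}\phi(v^{(t-1)})+a_t\phi_t(x^{(t)})+2aLs_t .
\end{align*}
With $\gamma=\theta_t/a_t\in(0,1]$ we have $A_tv^{(t)}=(1-\gamma)A_{t-1}v^{(t-1)}+\gamma(A_{t-1}+a_t)v'$, and the two weights add up to $A_t$. By convexity and $2aL\le1/4$,
\begin{equation*}
A_t\phi(v^{(t)})\le A_{t-1}\phi(v^{(t-1)})+\theta_t\phi_t(x^{(t)})+s_t/4 .
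\end{equation*}
Summation gives $A_N\phi(v^{(N)})\le\sum_t\theta_t\ell_0^{(t)}(x^{(t)})+\ip{\lambda}{S^{(N)}}+\frac14\sum_ts_t$. Maximize over $\lambda\in\Lambda$ and use \eqref{Phi}.
\end{proof}

In the next two proofs we drop the index $t$ where this causes no confusion.

\begin{lemma}\label{lem:dual}
For every $t$,
\begin{equation*}
\Phi(S^{(t)})\le\Phi(S^{(t-1)})+\theta_t\sum_{i=1}^n\lambda_i^{(t)}\ell_i^{(t)}(x^{(t)})-\sigma\KL(\lambda^{(t)},\omega^{(t)})+\tfrac32\kappa^2\rho^2 .
\end{equation*}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:conj}(ii) with $y=y(x,\theta)$ and $y_i'=\theta\ell_i(x)$. By \eqref{ydef}, $(y_i'-y_i)/\sigma=\eta_i-\zeta_i^2$, where
\begin{equation*}
\eta_i=\theta\ip{J_i-M_i}{x-w}/\sigma,\qquad\zeta_i=\theta\rho e_i/\sigma .
\end{equation*}
By \eqref{caps}, $|\eta_i|\le\zeta_i$. Every real $\eta$ satisfies $\exp(\eta-\eta^2)\le1+\eta+\eta^2/2$. For $\eta\ge0$ this follows from $\ln(1+\eta)\ge\eta-\eta^2/2$, and for $\eta\le0$ from $\exp(\eta)\le1+\eta+\eta^2/2$. Therefore
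\begin{equation*}
\exp(\eta_i-\zeta_i^2)-1\le\eta_i+\tfrac12\zeta_i^2=\frac{y_i'-y_i}{\sigma}+\tfrac32\zeta_i^2 .
\end{equation*}
It remains to note that $\sigma\sum_i\lambda_i\zeta_i^2=\rho^2\theta_tr_t/\sigma\le\kappa^2\rho^2$, again by \eqref{caps}.
\end{proof}

\begin{lemma}\label{lem:primal}
Let $V_t=d^*(-z^{(t)})+\ip{z^{(t)}}{x^*}+d(x^*)$. Then $V_t\ge0$, $V_0\le R^2$, and
\begin{equation*}
V_t\le V_{t-1}+\theta_t\big(\mathcal L_t(x^*)-\mathcal L_t(x^{(t)})\big)-\tfrac12\|x^{(t)}-w^{(t)}\|^2+\tfrac{27}{2}\kappa^2\rho^2 .
\end{equation*}
\end{lemma}
\begin{proof}
The first two claims follow from the definition of $d^*$ and from $d^*(0)=0$. The optimality condition of \eqref{sub} says that
\begin{equation*}
x^{(t)}=\nabla d^*(-z^{(t-1)}-p),\qquad p=\theta\Big(\hat q+\sum_i\lambda_iM_i\Big).
\end{equation*}
Let $p'=\theta q$. Up to the errors of the two $\delta$-sums, $p'-p$ equals
$\theta\sum_{i\in I_t}(\lambda_i-\omega_i)(J_i-M_i)+\theta\sum_{i\notin I_t}\lambda_i(J_i-M_i)$. Put $\xi_i=|\sqrt{\lambda_i}-\sqrt{\omega_i}|$. Then $|\lambda_i-\omega_i|\le2\sqrt{\lambda_i}\,\xi_i+\xi_i^2$, so
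\begin{equation}\label{four}
\|p'-p\|_*\le2\theta\sum_{i\in I_t}\sqrt{\lambda_i}\,e_i\xi_i+\theta\sum_{i\in I_t}e_i\xi_i^2+\theta\sum_{i\notin I_t}\lambda_ie_i+2\theta\delta .
\end{equation}
Lemma~\ref{lem:conj}(iii) and \eqref{caps} give $\sum_i\xi_i^2\le\rho^2/\sigma$. We bound the four terms of \eqref{four} in turn.
\begin{itemize}
\item By Cauchy--Schwarz and \eqref{caps}, the first is at most $2\sqrt{\theta_tr_t}\,\rho/\sqrt\sigma\le2\kappa\rho$.
\item For $i\in I_t$ we have $\theta e_i\le\kappa\sigma/\rho$, so the second is at most $\kappa\rho$.
\item For $i\notin I_t$ we have $e_i\le a_t\rho e_i^2/(\kappa\sigma)$, so the third is at most $\rho a_tr_t/(\kappa\sigma)\le\kappa\rho$.
\item By \eqref{deltacap}, the fourth is at most $\kappa\rho$.
\end{itemize}
Thus $\|p'-p\|_*\le5\kappa\rho$, and Lemma~\ref{lem:conj}(i) gives
\begin{equation}\label{Vstep}
V_t\le V_{t-1}+\theta\ip{q}{x^*-x^{(t)}}-\tfrac12\|x^{(t)}-w^{(t)}\|^2+\tfrac{25}2\kappa^2\rho^2 .
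\end{equation}

Since $\nabla d^*$ is $1$-Lipschitz, we also get $\|w^{(t+1)}-x^{(t)}\|\le5\kappa\rho\le\rho$ in every iteration. Together with $w^{(1)}=x^{(0)}$ and \eqref{caps}, this shows that
\begin{equation}\label{bounded}
\|w^{(t)}-x^{(0)}\|\le2N\rho,\qquad\|x^{(t)}-x^{(0)}\|\le2N\rho,\qquad 1\le t\le N .
\end{equation}
By \eqref{radius}, $\|x^*-x^{(0)}\|\le N\rho$, and so $\|x^*-x^{(t)}\|\le3N\rho$. The vector $q$ is within $\delta$ of the gradient of the affine function $\mathcal L_t$. Hence, by \eqref{deltacap},
\begin{equation*}
\theta\ip{q}{x^*-x^{(t)}}\le\theta\big(\mathcal L_t(x^*)-\mathcal L_t(x^{(t)})\big)+\kappa^2\rho^2 .
\end{equation*}
Insert this into \eqref{Vstep}.
\end{proof}

\begin{lemma}\label{lem:budget}
We have
\begin{equation}\label{budget}
A_N\big(F(v^{(N)})-F^*\big)+\frac14\sum_{t=1}^Ns_t+\frac{E}{2L}\le3R^2 .
\end{equation}
\end{lemma}
\begin{proof}
Add the inequalities of Lemmas~\ref{lem:dual} and~\ref{lem:primal}, and sum over $t$. The terms $\theta_t\lambda_i^{(t)}\ell_i^{(t)}(x^{(t)})$ cancel, and the error terms total $15\kappa^2\rho^2N\le R^2$. Since $\Phi(0)=0$, $V_N\ge0$ and $V_0\le R^2$, we obtain
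\begin{equation*}
\sum_t\theta_t\ell_0^{(t)}(x^{(t)})+\Phi(S^{(N)})\le\sum_t\theta_t\mathcal L_t(x^*)-\frac12\sum_ts_t+2R^2 .
\end{equation*}
Convexity of $f$, inequality \eqref{coco} and $\lambda^{(t)}\in\Lambda$ give
\begin{equation*}
\mathcal L_t(x^*)\le F^*-\frac1{2L}\sum_i\lambda_i^{(t)}\|J_i^{(t)}-J_i^*\|_*^2 .
\end{equation*}
Thus $\sum_t\theta_t\mathcal L_t(x^*)\le A_NF^*-E/(2L)$. Combine these two bounds with Lemma~\ref{lem:avg}.
\end{proof}

So far the choice of the models has played no role. The next lemma, a form of Hardy's inequality, is the only place where it is used. Call an iteration \emph{quiet} if no agent broadcasts in its Step 4.

\begin{lemma}\label{lem:model}
At most $2n\log_2N$ broadcasts follow the initialization, and
\begin{equation*}
\sum_{t\ \mathrm{quiet}}r_t\le26E+48LR^2 .
\end{equation*}
\end{lemma}
\begin{proof}
Agent $i$ makes at most $\log_2(nLC_i)$ further broadcasts, where $C_i$ is its final weight. We have $\sum_iC_i\le1/L+A_N$ and $A_N\le aN^2$. By concavity of the logarithm, the total is at most $n\log_2(1+aLN^2)\le2n\log_2N$.

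Fix $i$. Let $M^0,M^1,\dots$ be the successive values of $M_i$, and $C^0,C^1,\dots$ the corresponding values of $\bar C_i$, so that $C^j\ge2C^{j-1}$. Put $b_j=C^j\|M^j-J_i^*\|_*^2$. For $j\ge1$, let $\mathcal T_j$ be the set of iterations that use $M^{j-1}$ in Steps 1 and 2. The last of them produces $M^j$. Define
\begin{equation*}
\pi_0=b_0,\qquad\pi_j=\sum_{t\in\mathcal T_j}\theta_t\lambda_i^{(t)}\|J_i^{(t)}-J_i^*\|_*^2\quad(j\ge1).
\end{equation*}
Smoothness and \eqref{radius} give $\pi_0\le2LR^2/n$. By \eqref{accum},
\begin{equation*}
C^j(M^j-J_i^*)=C^{j-1}(M^{j-1}-J_i^*)+\sum_{t\in\mathcal T_j}\theta_t\lambda_i^{(t)}(J_i^{(t)}-J_i^*).
\end{equation*}
By Cauchy--Schwarz, the last sum has norm at most $\sqrt{C^j\pi_j}$. Taking norms and dividing by $\sqrt{C^j}$ gives $\sqrt{b_j}\le\sqrt{b_{j-1}/2}+\sqrt{\pi_j}$. Hence $b_j\le\frac34b_{j-1}+3\pi_j$, and summing over $j$ yields
\begin{equation*}
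\sum_jb_j\le12\sum_j\pi_j .
\end{equation*}

The weights $\theta_t\lambda_i^{(t)}$ of the quiet iterations that use $M^j$ add up to less than $C^j$, for otherwise agent $i$ would have broadcast in one of them. Using $e_i^2\le2\|J_i-J_i^*\|_*^2+2\|M_i-J_i^*\|_*^2$, we conclude that
\begin{equation*}
\sum_{t\ \mathrm{quiet}}\theta_t\lambda_i^{(t)}\big(e_i^{(t)}\big)^2\le2\sum_{t=1}^N\theta_t\lambda_i^{(t)}\|J_i^{(t)}-J_i^*\|_*^2+24\sum_j\pi_j .
\end{equation*}
Summing over $i$ gives the bound $2E+24(E+2LR^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The function $N/\log_2N$ increases for $N\ge3$, and $\log_2(64n\nu)\le8\nu$. Therefore $N\ge64n\nu$ implies $2n\log_2N\le N/4$. By Lemma~\ref{lem:model}, there are at most $n+N/4\le N/2$ broadcasts in all.

All three terms on the left of \eqref{budget} are nonnegative. Hence $\sum_ts_t\le12R^2$ and $E\le6LR^2$, and Lemma~\ref{lem:model} gives $\sum_{t\ \mathrm{quiet}}r_t\le204LR^2$. An iteration that is not full has $\chi(\theta_t)\ge1/2$, so it belongs to at least one of three classes.
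\begin{itemize}
\item It is not quiet. There are at most $N/4$ such iterations.
\item It has $s_t\ge\rho^2/2$. There are at most $24R^2/\rho^2=0.24N$ such iterations.
\item It is quiet and has $r_t\ge\kappa^2\sigma/(2aN)$. The number of such iterations is at most
\begin{equation*}
\frac{408\,aNLR^2}{\kappa^2\sigma}=652800\,\nu aLN<0.22N .
\end{equation*}
\end{itemize}
Consequently the number $k$ of full iterations is at least $N/4$, and $A_N\ge ak(k+1)/2\ge aN^2/32$. Now \eqref{budget} gives $F(v^{(N)})-F^*\le3R^2/A_N\le96R^2/(aN^2)$. \hfill$\square$

\section{Proofs of Lemma~\ref{lem:net} and the Corollaries}\label{app:cor}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
In case (i), send the data up the incoming tree, adding vectors and concatenating scalars. Then send the result down the outgoing tree.

In case (ii), a product of $j$ consecutive mixing matrices is within $\beta^j$ of $\mathbf 1\mathbf 1^{\mathrm T}/n$ in spectral norm. Once $\beta^j<1/n$, all its entries are positive. Forwarding all received data for $j$ rounds then completes a share or a broadcast.

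For a sum, the agents first share the norms of their vectors, so that all know a common bound $B$. Each agent rounds its vector to the grid $\delta'\mathbb Z^m$, where $\delta'=\delta/(n\sqrt m)$. This changes the total by less than $\delta$. After $j$ averaging steps, $n$ times any local value is within $n^{3/2}\beta^j(B+\delta')$ of the new total in each coordinate. Choose $j$ so that this is below $\delta'/2$. The new total lies on the grid, so every agent recovers it exactly by rounding.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:comm}]
Take $N=\lceil\max\{64n\nu,\sqrt{96R^2/(a\epsilon)}\}\rceil$ in Theorem~\ref{thm:main}, and apply Lemma~\ref{lem:net} to the $\bO(N)$ operations. For case (ii), \eqref{bounded} shows that every $u^{(t)}$ is within $2N\rho$ of $x^{(0)}$. All gradients and models therefore have norm at most $G_0+2LN\rho$. Each summand has norm at most $B=3(G_0+2LN\rho)$, and $B/\delta=\bO(N^4(1+G_0/(LR)))$. Finally, $n\le N$.
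\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strong}]
Take $N=\lceil\max\{64n\nu,\sqrt{192/(a\mu)}\}\rceil$. One run gives $F(v)-F^*\le\mu R^2/2$. Since $F$ is $\mu$-strongly convex, $\|v-x^*\|^2/2\le R^2/2$. We may thus restart with the prox-function $\|\cdot-v\|^2/2$ and with $R^2$ halved. After $j$ runs the error is at most $2^{-j}\mu R^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:constr}]
Use \eqref{F} with $\Lambda=\Lambda_0$ and with $\Gamma g_i$ in place of $g_i$. Then $F=f+\Gamma g_+$, where $g_+=\max\{0,g_1,\dots,g_n\}$, and all the functions involved are $\Gamma L$-smooth. On $\X$ we have $f-f(x^*)\ge-\|\lambda^*\|_1g_+$, and hence
\begin{equation*}
F-f(x^*)\ge(1+\|\lambda^*\|_1)\,g_+ .
\end{equation*}
So $x^*$ minimizes $F$, and $F^*=f(x^*)$. If $F(v)-F^*\le\epsilon$, then $g_+(v)\le\epsilon/(1+\|\lambda^*\|_1)$ and $-\epsilon\le f(v)-f(x^*)\le\epsilon$.
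\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Preliminaries}

For $K\ge1$, take orthonormal vectors $\mathbf e_1,\dots,\mathbf e_{K+1}$ and let $b=R/\sqrt{K+1}$. Define
\begin{equation*}
c_0=\mathbf e_1,\quad\varrho_0(x)=\ip{c_0}{x}-b,\qquad c_j=\frac{\mathbf e_j-\mathbf e_{j+1}}{\sqrt2},\quad\varrho_j(x)=\ip{c_j}{x}\quad(1\le j\le K).
\end{equation*}
The $c_j$ are unit vectors, and $\ip{c_j}{c_l}=0$ when $|j-l|\ge2$. All $\varrho_j$ vanish at $x^*=b\sum_j\mathbf e_j$, which has norm $R$. If $x\perp\mathbf e_{K+1}$, then $b=-\varrho_0(x)+\sqrt2\sum_{j\ge1}\varrho_j(x)$, and Cauchy--Schwarz gives
\begin{equation}\label{chain}
\sum_{j=0}^K\varrho_j(x)^2\ge\frac{b^2}{2K+1}\ge\frac{R^2}{2(K+1)^2}.
\end{equation}
We call the two sides of the bridge left and right. Agents that are not assigned a constraint below have $g_i\equiv0$.

\subsection{Proof of Part (i)}

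Let $K=\lfloor\min\{T/\Delta,Q\}\rfloor+1$. Give a left leaf the function $\frac L2\sum_{j\text{ even}}\varrho_j^2$, and a right leaf the function $\frac L2\sum_{j\text{ odd}}\varrho_j^2$. Both are convex and $L$-smooth, and $x^*$ is feasible.

Let $\mathcal E_j=\mathrm{span}\{\mathbf e_1,\dots,\mathbf e_j\}$, with $\mathcal E_0=\{0\}$. Among the agents whose stored vectors all lie in $\mathcal E_j$, only the owner of $\varrho_j$ can create a vector outside $\mathcal E_j$. Let $j\ge1$. Before the first vector outside $\mathcal E_j$ is created, the owner of $\varrho_j$ must receive a vector outside $\mathcal E_{j-1}$, because its gradients at points of $\mathcal E_{j-1}$ stay in $\mathcal E_{j-1}$. Such vectors originate only at the other leaf. This takes at least $\Delta$ rounds from their first appearance, and it requires a vector of $\mathcal E_j\setminus\mathcal E_{j-1}$ to cross the bridge.

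Leaving $\mathcal E_K$ therefore needs at least $K\Delta$ rounds and $K$ crossings, and one of these exceeds the budget. Hence $\hat x\perp\mathbf e_{K+1}$. By \eqref{chain}, one of the two constraint functions is at least $LR^2/(8(K+1)^2)$ at $\hat x$. \hfill$\square$

\subsection{Proof of Part (ii)}

Let $K=Q+1$ and $p=\lfloor n/8\rfloor$, so that $p\ge2K$. We will choose unit vectors $\gamma_0,\dots,\gamma_K\in\R^p$ such that those whose indices have the same parity are orthogonal. The vector $\gamma_0$ is fixed in advance.

Given these vectors, let $U,W:\R^p\to\R^m$ be linear isometries with $U\gamma_j=c_j$ for even $j$ and $W\gamma_j=c_j$ for odd $j$. Complete both maps using directions that are orthogonal to each other and to all $\mathbf e_j$. This needs $2p\le m$ dimensions, and it gives
\begin{equation}\label{cross}
D:=U^{\mathrm T}W=\sum_{j\text{ even},\ |l-j|=1}\ip{c_j}{c_l}\,\gamma_j\gamma_l^{\mathrm T}.
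\end{equation}
Assign the $2p$ functions $\pm G(U^{\mathrm T}x-b\gamma_0)_i$ to left leaves, and the $2p$ functions $\pm G(W^{\mathrm T}x)_i$ to right leaves. All of them vanish at $x^*$.

\emph{What the protocol can see.} Every stored vector has the form $U\alpha+W\alpha'$, and we keep track of the pair $(\alpha,\alpha')$ through the operations that created it. Let $\mathcal A$ be the span of the components $\alpha$ of the vectors sent so far from left to right. Let $\mathcal A'$ be the span of the components $\alpha'$ of those sent from right to left. By induction, every vector on the left has $\alpha'\in\mathcal A'$, and every vector on the right has $\alpha\in\mathcal A$. Since $U^{\mathrm T}U=W^{\mathrm T}W=I$, the inner products and function values computed so far depend on the instance only through $D$ on $\mathcal A'$ and $D^{\mathrm T}$ on $\mathcal A$.

\emph{Choice of the instance.} Order the crossings in time, breaking ties arbitrarily. When the $j$-th crossing vector has been formed, update $\mathcal A$ or $\mathcal A'$. Before that vector is delivered, choose $\gamma_j$ orthogonal to the earlier $\gamma_l$ of the same parity, and also orthogonal to $\mathcal A$ if $j$ is even, or to $\mathcal A'$ if $j$ is odd. These are at most $3K/2<p$ linear conditions, so the choice is possible.

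The spaces $\mathcal A$ and $\mathcal A'$ only grow. Thus, at the $j$-th crossing, $\mathcal A$ is orthogonal to every $\gamma_l$ with even $l\ge j$, and $\mathcal A'$ to every $\gamma_l$ with odd $l\ge j$, however the later choices turn out. By \eqref{cross}, the restrictions of $D$ to $\mathcal A'$ and of $D^{\mathrm T}$ to $\mathcal A$ are then determined by $\gamma_0,\dots,\gamma_j$. So is the run of the protocol until the next crossing vector is formed. The construction is therefore well defined, and the run agrees with the run on the final instance.

\emph{The output.} Treat $\hat x$ as one more crossing vector, and choose all remaining $\gamma_j$ by the same rule. There were at most $Q=K-1$ true crossings, so $\gamma_K$ is among the remaining vectors. Now $\hat x=U\alpha+W\alpha'$ with $\alpha\in\mathcal A$ and $\alpha'\in\mathcal A'$. The direction $\mathbf e_{K+1}$ enters $U$ and $W$ only through $c_K$, the image of $\gamma_K$. Hence $\hat x\perp\mathbf e_{K+1}$.

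For even $j$ we have $\varrho_j(\hat x)=\ip{\gamma_j}{U^{\mathrm T}\hat x-b\gamma_0}$, and for odd $j$ we have $\varrho_j(\hat x)=\ip{\gamma_j}{W^{\mathrm T}\hat x}$. Bessel's inequality and \eqref{chain} give
\begin{equation*}
\frac{R^2}{2(K+1)^2}\le\|U^{\mathrm T}\hat x-b\gamma_0\|^2+\|W^{\mathrm T}\hat x\|^2\le\frac{2p}{G^2}\Big(\max_ig_i(\hat x)\Big)^2 .
\end{equation*}
Since $K+1\le p\le n/8$, we conclude that $\max_ig_i(\hat x)\ge GR/(2p^{3/2})\ge GR/n^{3/2}$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{duchi} J.~C. Duchi, A.~Agarwal, and M.~J. Wainwright, ``Dual averaging for distributed optimization: Convergence analysis and network scaling,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~3, 2012.

\bibitem{nesterovDA} Y.~Nesterov, ``Primal-dual subgradient methods for convex problems,'' \emph{Math. Program.}, vol.~120, 2009.

\bibitem{liu} C.~Liu, Y.~Shi, H.~Li, and W.~Du, ``Accelerated dual averaging methods for decentralized constrained optimization,'' arXiv:2007.05141.

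\bibitem{scaman} K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.

\bibitem{lanouyang} G.~Lan, Y.~Ouyang, and Y.~Zhou, ``Graph topology invariant gradient and sampling complexity for decentralized and stochastic optimization,'' \emph{SIAM J. Optim.}, vol.~33, 2023.

\bibitem{arjevani} Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{Proc. NIPS}, 2015.

\bibitem{nedic} A.~Nedi\'c, A.~Ozdaglar, and P.~A. Parrilo, ``Constrained consensus and optimization in multi-agent networks,'' \emph{IEEE Trans. Autom. Control}, vol.~55, no.~4, 2010.

\bibitem{aybat} N.~S. Aybat and E.~Yazdandoost Hamedani, ``A primal-dual method for conic constrained distributed optimization problems,'' arXiv:1607.02536.

\bibitem{abolfazli} N.~Abolfazli, A.~Jalilzadeh, and E.~Yazdandoost Hamedani, ``An accelerated asynchronous distributed method for convex constrained optimization problems,'' arXiv:2302.11040.

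\bibitem{xuaybat} Q.~Xu, N.~S. Aybat, and M.~G\"urb\"uzbalaban, ``An accelerated primal dual algorithm with backtracking for decentralized constrained optimization,'' arXiv:2512.07085.

\bibitem{hamedani} E.~Yazdandoost Hamedani and N.~S. Aybat, ``A decentralized primal-dual method for constrained minimization of a strongly convex function,'' arXiv:1908.11835.

\bibitem{yarmoshik} D.~Yarmoshik, N.~T. Nguyen, A.~Rogozin, and A.~Gasnikov, ``Decentralized optimization with mixed affine constraints,'' arXiv:2602.04479.

\bibitem{nesterovbook} Y.~Nesterov, \emph{Lectures on Convex Optimization}, 2nd~ed. Springer, 2018.

\bibitem{lanzhang} G.~Lan and Z.~Zhang, ``Optimal methods for convex risk-averse distributed optimization,'' \emph{SIAM J. Optim.}, vol.~33, 2023.

\bibitem{zhanglan} Z.~Zhang and G.~Lan, ``Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization,'' arXiv:2210.05807.

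\bibitem{xu} Y.~Xu, ``First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems,'' arXiv:2010.02282.

\bibitem{kos} I.~Karmarkar, L.~O'Carroll, and A.~Sidford, ``Solving matrix games with near-optimal matvec complexity,'' arXiv:2601.02347.

\bibitem{ouyang} Y.~Ouyang and Y.~Xu, ``Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems,'' \emph{Math. Program.}, vol.~185, 2021.

\bibitem{kornowski} G.~Kornowski and O.~Shamir, ``The oracle complexity of simplex-based matrix games,'' arXiv:2412.06990.

\bibitem{cohen} M.~B. Cohen, J.~Diakonikolas, and L.~Orecchia, ``On acceleration with noise-corrupted gradients,'' in \emph{Proc. ICML}, 2018.

\bibitem{rakhlin} A.~Rakhlin and K.~Sridharan, ``Optimization, learning, and games with predictable sequences,'' arXiv:1311.1869.

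\bibitem{steinhardt} J.~Steinhardt and P.~Liang, ``Adaptivity and optimism: An improved exponentiated gradient algorithm,'' in \emph{Proc. ICML}, 2014.

\bibitem{carmon} Y.~Carmon, D.~Hausler, A.~Jambulapati, Y.~Jin, and A.~Sidford, ``Optimal and adaptive Monteiro--Svaiter acceleration,'' in \emph{Proc. NeurIPS}, 2022.

\bibitem{svrg} R.~Johnson and T.~Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{Proc. NIPS}, 2013.

\bibitem{lag} T.~Chen, G.~B. Giannakis, T.~Sun, and W.~Yin, ``LAG: Lazily aggregated gradient for communication-efficient distributed learning,'' in \emph{Proc. NeurIPS}, 2018.

\bibitem{nemirovsky} A.~S. Nemirovsky, ``Information-based complexity of linear operator equations,'' \emph{J. Complexity}, vol.~8, no.~2, 1992.

\end{thebibliography}

\end{document}
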